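# A Sharp Limit for First-Order Hyper-graph Matching on Gaussian Tensors with $n^{1+o(1)}$ Iterates

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how well first-order methods solve hyper-graph matching on $n$ nodes when the affinities are independent Gaussians and the order $m$ is fixed. Such a method sees the tensor only through contractions with vectors of its choice. It may be discrete or continuous, and may use unlimited computation. Provided its vectors span at most $n^{1+o(1)}$ dimensions, we find the best attainable score, to leading order, for every number $K$ of rounds. For third-order affinities it is $\frac{\sqrt3}{2}\frac{K}{K+1}$ of the optimum. For pure order $m$ the limit is $2\sqrt m/(m+1)$. For each fixed $K$, a discrete method with $K$ Hungarian calls attains the bound. The exponent in $n^{1+o(1)}$ cannot be raised. For pure order and large $K$, the discrete method can also return an exact fixed point under a perturbation that is an arbitrarily small fraction of the gradient scale.

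## 1. Introduction

Hyper-graph matching seeks a correspondence between two feature sets that maximizes a sum of unary, pairwise and higher-order affinities. The problem is NP-hard, and most solvers approach it in the same way. They contract the affinity tensor with recent iterates and turn the resulting linear objective into a new iterate. Continuous solvers normalize or soft-assign at this step and round at the end [6, 10, 13]. Discrete solvers call the Hungarian method [14, 16, 21].

Yan *et al.* [21] advocated the discrete route. They showed that their iteration HDGA ends in a cycle of $m$ assignments, and designed HADGA, which perturbs the tensor to reach a fixed point. Their experiments suggest that discreteness saves time at a small cost in quality. This leaves three questions. Is any loss inherent in staying discrete? How much does each further iteration buy? Can a fixed point be reached with a small perturbation and a guaranteed score?

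We answer all three for Gaussian affinities of fixed order, to leading order as $n\to\infty$:

i) For each fixed $K$, a discrete method with $K$ Hungarian calls reaches an explicit fraction $A_K$ of the optimum (Theorem 1).

ii) No first-order method with $K$ rounds exceeds $A_K$ if its vectors span $n^{1+o(1)}$ dimensions (Theorem 2). Here $K$ may grow with $n$, and the update and rounding rules are arbitrary. This is the main result.

iii) For pure order and large $K$, a version of the discrete method ends at an exact fixed point under an arbitrarily small relative perturbation (Theorem 3).

iv) With $n^{1+\gamma}$ dimensions, for any $\gamma>0$, and unlimited computation, the limit can be exceeded (Proposition 2).

Within this model and budget, continuous iterates therefore give no advantage at any iteration count. The results concern the objective score. The model has no planted ground truth, and Theorem 2 does not cover algorithms that read the tensor in other ways.

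## 2. Related Work

The closest work concerns greedy optimization of random objectives. Gamarnik and Li [9] introduced an incremental greedy procedure that reaches $2\sqrt2/3$ of the optimum for the largest-average submatrix. Hegade and Kızıldağ [11] obtained $2\sqrt m/(m+1)$ for subtensors. Our algorithm is a block version of their idea, and these constants are not new.

Matching barriers are known for *online* algorithms, whose choices are irrevocable. Du, Gong and Huang [5] proved one for aligning two independent random graphs, and Bhamidi, Gamarnik and Gong [2] for submatrices and subtensors. Iterative matching solvers may revise every correspondence at every step, so these barriers do not apply to them.

For spin glasses, Huang and Sellke [12] proved sharp barriers for Lipschitz algorithms, which include gradient methods run for a bounded time. Celentano, Montanari and Wu [4] treated general first-order methods for estimation, with Lipschitz updates and a bounded number of iterations. The Hungarian map is discontinuous, and we allow polynomially many iterations. Lower bounds for arbitrary adaptive queries are known for eigenvectors [19] and, without matching constants, for cliques [8]. The integral in our limit has the form found by Addario-Berry and Maillard [1] for searching a Gaussian tree. To our knowledge, no sharp barrier was known for unrestricted gradient queries in matching or subtensor problems. Recovery of a planted matching, as in [15], is a separate question.

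Our proof uses Gaussian conditioning [3, 19], Maurey's sampling argument [17], sequential covers [18], and the encoding of a solution by its positions in a query list [8].

## 3. Algorithms and Optimality Analysis

### 3.1. Preliminaries and Notations

Let $N=n^2$ be the number of candidate correspondences. We vectorize full and partial permutation matrices in $\{0,1\}^N$, and identify a binary vector with its support.

Fix $m\ge2$ and $c_1,\dots,c_m\ge0$ with $c_m>0$ and $\sum_j c_j^2=1$. Let $G_1,\dots,G_m$ be independent, where $G_j$ is the symmetrization of an order-$j$ tensor on $\mathbb R^N$ with independent $\mathcal N(0,1)$ entries. The score is

$$F(p)=\sum_{j=1}^m c_j\,n^{(1-j)/2}\langle G_j,p^{\otimes j}\rangle .$$

*Pure order* means $c_m=1$. Then $F$ is the objective of [21] with $H=n^{(1-m)/2}G_m$. Put

$$\xi(q)=\sum_j c_j^2q^j,\qquad \theta=\sqrt{2\log n}.$$

The covariances of $F$ and of its directional derivatives are

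$$\mathbb E\,F(a)F(b)=n\,\xi(q),\qquad q=\langle a,b\rangle/n, \tag{1}$$

$$\mathbb E\,\partial_zF(a)\,\partial_{z'}F(b)=\xi'(q)\langle z,z'\rangle+\xi''(q)\langle z,b\rangle\langle a,z'\rangle/n. \tag{2}$$

We write *w.h.p.* for "with probability tending to one".

**Definition 1.** *In each round, a* first-order method *names finitely many vectors in $\mathbb R^N$. If $V$ is the span of all vectors named so far, it then receives $G_j(v_1,\dots,v_{j-1},\cdot)\in\mathbb R^N$ for all $j\le m$ and all $v_i\in V$. After the last round it outputs a permutation. Its choices are arbitrary measurable functions of earlier answers and independent randomness. It has* width *at most $T$ if $\dim V\le T$ always.*

**Definition 2.** *For $K\ge1$ let*

$$A_K=\max_{0\le q_1\le\dots\le q_{K+1}=1}\ \sum_{k=1}^K(q_{k+1}-q_k)\sqrt{\xi'(q_k)},\qquad A_\infty=\int_0^1\sqrt{\xi'(q)}\,dq .$$

Since $\xi'$ is increasing and at most $m$, we have $A_\infty-\sqrt m/(K+1)\le A_K\le A_\infty$. The choice $q_k=k/(K+1)$ gives the lower bound. By Cauchy–Schwarz, $A_\infty<1$.

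We use two classical facts.

- **Erdős–Rényi [7].** A bipartite graph on $b+b$ nodes with independent edges of probability $\pi$ has a perfect matching w.h.p. if $b\pi-\log b\to\infty$.
- **Slepian [20].** Of two centered Gaussian families with equal variances, the one with smaller covariances has a stochastically larger maximum.

A standard Gaussian exceeds $\theta-1$ with probability of order $e^\theta/(n\theta)\gg(\log n)/n$. The first fact therefore gives:

$(*)$ A square matrix of side $\Theta(n)$ with independent standard Gaussian entries has w.h.p. a perfect matching whose entries are all at least $\theta-1$.

**Proposition 1.** *W.h.p. the maximum of $F$ over permutations lies in $[n(\theta-1),n\theta]$.*

**Proof** A union bound shows that the maximum exceeds $n\theta$ with probability at most $n!/n^n$. Since $\xi(q)\le q$ and $\xi(1)=1$, Slepian's inequality compares $F$ with a standard Gaussian linear assignment problem. Now apply $(*)$. □

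### 3.2. Proposed Algorithm and Its Optimality

*Hyper Incremental Gradient Assignment* (HIGA) grows a partial permutation, with one gradient and one Hungarian call per block of nodes.

**Algorithm 1** Hyper Incremental Gradient Assignment

> **Input:** $0\le q_1\le\dots\le q_{K+1}=1$. Put $n_k=\lfloor q_kn\rfloor$ and $\sigma_k=\sqrt{\xi'(n_k/n)}$.
>
> Let $p_1$ match node $i$ to node $i$ for $i\le n_1$.
>
> **for** $k=1:K$ **do**
>
> 1. Compute $g=\nabla F(p_k)$.
> 2. Find a maximum-weight assignment of nodes $n_k+1,\dots,n_{k+1}$ to unused nodes. Use weights $g_e$ in the *plain* version, and $-n^{-g_e/\sigma_k}$ in the *guarded* version. If $\sigma_k=0$, take any assignment.
> 3. Add this assignment to $p_k$ to obtain $p_{k+1}$.
>
> **return** $p=p_{K+1}$

HIGA is a first-order method with $K$ rounds and width at most $K$.

**Theorem 1.** *Fix $K$ and the $q_k$. W.h.p. either version of Alg. 1 satisfies*

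$$F(p)\ge n\theta\Big(\sum_{k=1}^K(q_{k+1}-q_k)\sqrt{\xi'(q_k)}-o(1)\Big).$$

*In particular, the best choice of the $q_k$ attains $(A_K-o(1))n\theta$.*

**Proof** Put $n_0=0$. Let $C_k$ be the set of correspondences whose first node lies in $(n_k,n_{k+1}]$. The *level* of a tensor entry is the largest $k$ such that one of its indices lies in $C_k$. Call the entry *simple* if $k\ge1$ and exactly one index lies in $C_k$.

Step $k$ uses only simple entries of level $k$, and these are independent of $p_k$. By (2), given $p_k$, the values $g_e$ for $e\in C_k$ are independent $\mathcal N(0,\sigma_k^2)$. By $(*)$, w.h.p. some assignment of the block has all entries at least $\sigma_k(\theta-1)$. The plain version does at least as well on average. The guarded optimum has $\sum_e n^{-g_e/\sigma_k}\le n\cdot n^{-(\theta-1)}$, so each chosen entry satisfies

$$g_e\ge\sigma_k(\theta-2). \tag{3}$$

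The simple entries contribute exactly $\sum_k\langle\nabla F(p_k),p_{k+1}-p_k\rangle$ to $F(p)$. The other entries are independent of $p$. Given $p$, they contribute a centered Gaussian of variance at most $n$. □

The next theorem shows that neither fractional iterates nor revisions of earlier choices improve on this. Its proof is in the Appendix.

**Theorem 2.** *Consider a first-order method of width at most $n^{1+o(1)}$ with $K$ rounds, where $K$ may depend on $n$. For every $\varepsilon>0$ and all large $n$, its output satisfies*

$$\Pr\big[F(p)>(A_K+\varepsilon)\,n\theta\big]\le e^{-n/2}.$$

By a union bound, taking the best of $e^{n/4}$ separate runs on the same tensor does not help either.

We now turn to fixed points. In pure order, $\nabla F(p)=mH(p,\dots,p,\cdot)$. Adding $\alpha\theta/m$ times the diagonal unit tensor $\mathbf H^{(m)}$ of [21] changes this gradient to $\nabla F(p)+\alpha\theta p$. For comparison, the largest gradient entry in a typical row is about $\sqrt m\,\theta$.

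**Theorem 3.** *Assume pure order, and fix $\alpha>0$. For every sufficiently large fixed $K$, run guarded HIGA with $q_k=k/(K+1)$. W.h.p. its output $p$ is the unique permutation maximizing $\langle\nabla F(p)+\alpha\theta p,\,\cdot\,\rangle$.*

Thus $p$ is an exact fixed point of the perturbed discrete iteration. By Theorem 1, its score is within $\sqrt m/(K+1)+o(1)$ of the fraction $A_\infty$.

**Proof** Put $s=\sqrt m$ and $\sigma_0=0$. Fix a permutation $p$ extending $p_1$, and let $p_k$ be its restriction to the first $n_k$ nodes. Define $g_e=\partial_eF(p_k)$ for $e\in C_k$, $k\ge1$, and $g_e=0$ on $C_0$. These variables are independent, and they determine whether the output is $p$. Gaussian regression with (2) gives

$$\partial_fF(p)=g_f+\sum_{k:\,f\in p_k}\frac{\xi''(n_k/n)}{n\sigma_k^2}\sum_{e\in p\cap C_k}g_e+Z_f ,$$

where $Z$ is a centered Gaussian vector independent of $g$.

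Suppose the output is $p$ and (3) holds. The function $\xi''/\sqrt{\xi'}=2(\sqrt{\xi'})'$ is monotone and integrable on $(0,1]$. Comparing the sum over $k$ with its integral gives, for large $K$ and then large $n$,

$$\partial_fF(p)-Z_f\ge\theta\,(2s-\sigma_l-\alpha/2)\qquad(f\in p\cap C_l).$$

Let $p'$ differ from $p$ on $\ell$ nodes. For such a node $i$, in block $l$, put $r_i=\sigma_l/s\in[0,1]$. If $p'$ ties or beats $p$, then

$$Y:=\sum_{e\in p'\setminus p}g_e+\langle Z,p'-p\rangle\ \ge\ \theta\sum_i(2s-sr_i+\alpha/2). \tag{4}$$

By (2), $\partial_{p'-p}F(p)$ has variance at most $2\ell s^2+m^2\ell^2/n$. For $e\in(p\triangle p')\cap C_k$, its covariance with $g_e$ has magnitude at least $\sigma_k^2$, because $\langle p'-p,p_k\rangle\le0$. Regression therefore removes at least $2s^2\sum_ir_i^2$ of the variance. Hence

$$\operatorname{Var}Y\le s^2\sum_i(2-r_i^2)+m^2\ell^2/n .$$

The event that the output is $p$ is decreasing in each $g_e$ with $e\notin p$. The variable $Y$ is increasing in these and does not involve the other $g_e$. By Harris's correlation inequality, conditioning on the output cannot increase $\mathbb Ee^{\lambda Y}$ for $\lambda>0$. With $\lambda=\theta/s$, the conditional probability of (4) is at most

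$$n^{-\sum_i[1+(1-r_i)^2+\alpha/s]+m\ell^2/n}.$$

For $\ell\le\alpha n/(2ms)$, this is at most $n^{-\ell(1+\alpha/(2s))}$.

For larger $\ell$, use that $\sum_{e\in p}|Z_e|\le n\sqrt\theta$ w.h.p. On this event, (4) forces $\sum_{e\in p'\setminus p}(g_e+Z_e)\ge\ell\theta(s+\alpha/4)$. The left side has variance $\ell s^2$, so the same argument again gives the bound $n^{-\ell(1+\alpha/(2s))}$.

At most $n^\ell$ permutations differ from $p$ on $\ell$ nodes. Summing over them and over $\ell\ge2$, and then averaging over the output $p$, completes the proof. □

### 3.3. Implementation Details

**Cost** Step $k$ needs the gradient only on $C_k$, and $p_k$ has at most $n$ nonzero entries. All gradients together cost $O(n^{m+1})$ operations, and all assignments cost $O(n^3)$. The whole run thus has the same order of cost as one HDGA iteration on a dense tensor.

**Methods covered** An iteration of HDGA, HADGA, tensor power iteration, reweighted random walks or graduated assignment names a bounded number of vectors. Theorem 2 therefore covers $n^{1+o(1)}$ iterations of each, followed by any rounding of the iterates. Their parameters must be fixed in advance or computed from the answers. Adding a known tensor, such as a constant shift or the perturbations of HADGA, needs no extra query. If lower-order terms are stored on the diagonals of one tensor, it suffices to name the entrywise products of the arguments as well.

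## 4. Consequences and Discussion

**Third-order matching** For $\xi(q)=q^3$, the sum in Definition 2 equals

$$\frac{\sqrt3}{2}\Big(1-q_1^2-\sum_k(q_{k+1}-q_k)^2\Big).$$

Equal blocks are optimal, and $A_K=\frac{\sqrt3}{2}\frac K{K+1}$. Table 1 evaluates this formula, including at the cap of 50 iterations used in [21]. For pure order $m$, integration gives $A_\infty=2\sqrt m/(m+1)$.

*Table 1: Best asymptotic fraction of the optimum for pure third order and width $n^{1+o(1)}$.*

| Rounds $K$ | 1 | 2 | 5 | 10 | 50 | $\infty$ |
|---|---|---|---|---|---|---|
| $A_K$ | 43.3% | 57.7% | 72.2% | 78.7% | 84.9% | 86.6% |

**Width** The restriction in Theorem 2 has the right exponent.

**Proposition 2.** *For every $\gamma>0$ there are $\varepsilon>0$ and a first-order method of width at most $n^{1+\gamma}$ that attains $(A_\infty+\varepsilon)n\theta$ w.h.p. It uses a bounded number of rounds and an exhaustive search.*

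**Proof** Put $t=1/2$ and $a=\xi'(t)$. Define $b>0$ by $a+b=(\xi(t+\delta)-\xi(t))/\delta$. Choose $\delta>0$ so small that $\beta=b/(a+b)<\gamma$. We ignore the rounding of $t$ and $\delta$ to multiples of $1/n$.

Run HIGA with a fine partition outside $[t,t+\delta]$, and treat this interval as one block $k$. Take its $\delta n$ nodes and $\delta n$ unused nodes. Let $\Lambda$ be the set of correspondences between them whose gradient is at least $\theta\sqrt{a(1-\beta)}$. Each belongs to $\Lambda$ independently with probability $n^{-1+\beta-o(1)}$. So $|\Lambda|\le n^{1+\gamma}/2$ w.h.p., and otherwise we give up. Name the unit vectors of $\Lambda$, and choose the perfect matching $z\subseteq\Lambda$ that maximizes

$$Q(z)=F(p_k+z)-F(p_k)-\langle\nabla F(p_k),z\rangle .$$

This uses only non-simple entries of level $k$, so the analysis of the other blocks is unchanged.

The covariance of $Q$ is $n\zeta(\langle z,z'\rangle/n)$, where $\zeta(u)=\xi(t+u)-\xi(t)-au$. Convexity gives $\zeta(u)\le bu$ on $[0,\delta]$, with equality at $\delta$. By Slepian's inequality, $\max Q$ dominates the optimal assignment for independent $\mathcal N(0,b)$ weights on $\Lambda$. For any $\beta'<\beta$, the elements of $\Lambda$ with weight at least $\theta\sqrt{b\beta'}$ form a random graph of density $n^{-1+\beta-\beta'-o(1)}$. It has a perfect matching w.h.p. The block therefore contributes at least

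$$\delta n\theta\big(\sqrt{a(1-\beta)}+\sqrt{b\beta}-o(1)\big)=\delta n\theta\big(\sqrt{a+b}-o(1)\big).$$

By strict Cauchy–Schwarz, $\delta\sqrt{a+b}>\int_t^{t+\delta}\sqrt{\xi'}$. A sufficiently fine partition elsewhere loses less than this gain. □

**Other feasible sets** The Appendix uses only that the output is a binary vector with $n$ ones. The bound of Theorem 2 thus holds whenever $n\to\infty$ and $N/n\to\infty$, with $\theta=\sqrt{2\log(N/n)}$ and width $n(N/n)^{o(1)}$. This includes matching into a larger hyper-graph and finding a principal subtensor of large average.

## 5. Conclusion and Future Work

For Gaussian affinities and width $n^{1+o(1)}$, the leading-order trade-off between score and rounds is exactly $A_K$, and a discrete method attains it. The best score at width $n^{1+\gamma}$ for $0<\gamma<1$ remains open. So does the question of whether a polynomial-time algorithm with full access to the tensor can exceed $A_\infty$.

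## Appendix: Proof of Theorem 2

We work with any $N$ such that $L=\log(N/n)\to\infty$, and put $\theta=\sqrt{2L}$. The output $x\in\{0,1\}^N$ has $n$ ones. By conditioning on its internal randomness, we may assume that the method is deterministic.

Append one round that names $x$. Let $V_r$ be the span after round $r$ and $P_r$ its orthogonal projection, with $P_0=0$. Put $q_r=\|P_rx\|^2/n$. If $R$ is the last round, then $q_R=1$. We show that, with probability at least $1-e^{-n/2}$,

$$F(x)\le n\theta\Big(\sum_{r=1}^{R-1}(q_{r+1}-q_r)\sqrt{\xi'(q_r)}+\varepsilon\Big). \tag{5}$$

The sum is at most $A_K$, so this proves the theorem. Rounds after the first that add no dimension can be deleted or inserted without changing the sum. We may thus take $R$ deterministic, with $R\le T$ and $\dim V_R\le T$, where $n\le T=ne^{o(L)}$.

The idea is as follows. Once $q_r$ reaches $q$, about $qn$ correspondences of $x$ lie in a short list, and later answers cannot add much to their value. Earlier answers gave each of them variance at most $\xi'(q)$. The difficulty is that both the list and the relevant gradient depend on the final output. Lemma 3 removes this dependence at a cost of $o(nL)$ bits.

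View $G=(G_1,\dots,G_m)$ as a standard Gaussian vector in the direct sum of the spaces of symmetric tensors. Define

$$\Psi(a)=\big(c_jn^{(1-j)/2}a^{\otimes j}\big)_j,\qquad \Gamma(a)=\big(\sqrt j\,c_jn^{(1-j)/2}a^{\otimes(j-1)}\big)_j .$$

Then $F(a)=\langle G,\Psi(a)\rangle$, and

$$\langle\Psi(a),\Psi(b)\rangle=n\xi(\langle a,b\rangle/n),\qquad\langle\Gamma(a),\Gamma(b)\rangle=\xi'(\langle a,b\rangle/n). \tag{6}$$

The first $r$ answers reveal exactly the projection of $G$ onto

$$W_r=\operatorname{span}\{\operatorname{Sym}(v_1\otimes\dots\otimes v_{j-1}\otimes z):\ j\le m,\ v_i\in V_r,\ z\in\mathbb R^N\}.$$

Set $W_0=0$. An object indexed by $r$ is *predictable* if the answers before round $r$ determine it. Both $P_r$ and $W_r$ are predictable.

A *test* is a predictable sequence $w_r\in W_r\cap W_{r-1}^\perp$. Its *value* is $\sum_r\langle G,w_r\rangle$, and its *variance* is $v=\sum_r\|w_r\|^2$, which may be random.

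**Lemma 1.** *Let $\mathcal A$ be a finite family of tests specified in advance. With probability at least $1-n^2e^{-n}$, every test in $\mathcal A$ with $v<n^2$ has value at most $\sqrt{2(v+1)(\log|\mathcal A|+n)}$.*

**Proof** Given the answers before round $r$, the projection of $G$ onto $W_{r-1}^\perp$ is a standard Gaussian in that space. This follows by induction, since each round reveals the component in a predictable subspace, and the orthogonal component is independent of it.

Hence $\exp(\lambda\cdot\text{value}-\lambda^2v/2)$ has mean one. It follows that $\Pr[\text{value}>y,\ v\le i]\le e^{-y^2/(2i)}$. Take $y^2=2i(\log|\mathcal A|+n)$, and sum over $\mathcal A$ and $i=1,\dots,n^2$. □

Let $E_r=V_r\cap V_{r-1}^\perp$. A *path* is a sequence $u$ with $u_0=0$ and $u_r-u_{r-1}\in E_r$. For $r\ge1$ let $D_r$ be the derivative of $\Psi$ at $u_r$, and put $D_0=0$. Define

$$I_r(u)=\Psi(u_r)-\Psi(u_{r-1})-D_{r-1}(u_r-u_{r-1}),$$

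$$O_r(u,z)=(D_r-D_{r-1})(z-P_rz).$$

**Lemma 2.** *Both vectors lie in $W_r\cap W_{r-1}^\perp$. If $x\in V_R$ and $u_r=P_rx$, then*

$$\Psi(x)=\sum_r\big(I_r(u)+O_r(u,x)\big). \tag{7}$$

*For all paths $u,u'$, all $z$, and $1\le\rho\le R$,*

$$\sum_r\|I_r(u)-I_r(u')\|^2\le\|\Psi(u_R)-\Psi(u'_R)\|^2, \tag{8}$$

$$\sum_r\|O_r(u,z)-O_r(u',z)\|^2\le\|z\|^2\,\|\Gamma(u_R)-\Gamma(u'_R)\|^2, \tag{9}$$

$$\sum_{r\le\rho}\|O_r(u,z)\|^2\le\|z\|^2\,\xi'(\|u_\rho\|^2/n). \tag{10}$$

**Proof** Put $E_{R+1}=V_R^\perp$. Expanding every tensor factor in $E_1,\dots,E_{R+1}$ splits symmetric tensors into orthogonal pieces labeled by multisets of indices. For $r\ge1$, the space $W_r$ is the sum of the pieces with at most one index above $r$.

We have $I_1=\Psi(u_1)$. For $r\ge2$, $I_r$ consists of the pieces of $\Psi(u_R)$ whose largest index is $r$ and occurs at least twice. The pieces of $O_r$ have exactly one index above $r$ and, for $r\ge2$, at least one index equal to $r$. This proves the first claim and (8).

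The $r$th summand in (7) is the increment of $\Psi(u_r)+D_r(x-u_r)$. This quantity is $0$ at $r=0$ and $\Psi(x)$ at $r=R$, which proves (7).

If $S$ is a symmetric tensor of order $j-1$ on $V_r$ and $z'\perp V_r$, then $\|j\operatorname{Sym}(S\otimes z')\|^2=j\|S\|^2\|z'\|^2$. Put $\Delta_1=\Gamma(u_1)$, and $\Delta_r=\Gamma(u_r)-\Gamma(u_{r-1})$ for $r\ge2$. Define $\Delta'_r$ likewise from $u'$. Then

$$\|O_r(u,z)\|\le\|z\|\,\|\Delta_r\|,\qquad\|O_r(u,z)-O_r(u',z)\|\le\|z\|\,\|\Delta_r-\Delta'_r\| .$$

The vector $\Delta_r$ consists of the pieces of $\Gamma(u_R)$ with largest index $r$, the scalar piece being assigned to $r=1$. Orthogonality and (6) give (9) and (10). □

**Lemma 3.** *There is a family of $e^{o(nL)}$ predictable paths, specified in advance, with the following property. For every run, and every binary $x\in V_R$ with $n$ ones, some member $\hat u$ satisfies $\|\hat u_r-P_rx\|^2\le3n/L$ for all $r$.*

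**Proof** Call a coordinate $e$ *heavy* at round $r$ if $(P_r)_{ee}\ge L^{-2}$. Heavy coordinates stay heavy. There are at most $TL^2$ of them, since $\operatorname{tr}P_R\le T$. List them in the order in which they become heavy, breaking ties by index.

A *code* consists of a set $J$ of at most $n$ positions in this list and a set $U\subseteq\{1,\dots,N\}$ with $|U|\le3n/L$. The logarithm of the number of codes is at most

$$n\log(eTL^2/n)+(3n/L)\log(eNL/n)=o(nL).$$

Given a code, define $z_r\in\mathbb R^N$ as follows. If $e$ is heavy at round $r$, then $z_r(e)$ is $1$ when its position lies in $J$, and $0$ otherwise. If $e$ is not heavy, then $z_r(e)=L\cdot\mathbf 1[e\in U]$. The path

$$\hat u_r=\sum_{i\le r}(P_i-P_{i-1})z_i$$

is predictable.

Now fix a run and $x$. Let $J$ be the set of positions of the listed elements of $x$. Put each element of $x$ into $U$ independently with probability $1/L$. The coordinates of $z_r-x$ are then independent and centered. They have variance at most $L$ on non-heavy elements of $x$, and vanish elsewhere. Hence

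$$\mathbb E_U\|\hat u_R-x\|^2\le L\sum_{e\in x}\ \sum_{r:\ e\text{ not heavy at }r}(P_r-P_{r-1})_{ee}\le n/L .$$

Also $\mathbb E|U|=n/L$. By Markov's inequality, some $U$ makes both quantities at most $3n/L$. Finally, $\hat u_r-P_rx=P_r(\hat u_R-x)$. □

**Proof of (5)** Fix an integer $B$ with $2\sqrt m/B<\varepsilon/2$. For a coded path $\hat u$ and a round $\rho$, define the predictable list

$$S_\rho=\{e:\hat u_\rho(e)\ge1/(8B)\}.$$

Apply Lemma 1 separately to the following four families.

**(a)** For each code and each binary $y$ with $n$ ones, put $u_r=P_ry$ and take
$$w_r=I_r(u)+O_r(u,y)-I_r(\hat u)-O_r(\hat u,y).$$
Here $\log|\mathcal A|=O(nL)$.

**(b)** For each code, take $w_r=I_r(\hat u)$. Here $\log|\mathcal A|=o(nL)$.

**(c)** For each code, each $\rho\le R+1$, and each set $X$ of at most $n/B+B$ coordinates, take $w_r=O_r(\hat u,X)\,\mathbf 1[r<\rho]$. Here $\log|\mathcal A|\le nL/B+o(nL)$.

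**(d)** For each code, each $\rho\le R$, and each set of ranks in $\{1,\dots,256B^2n\}$, let $X$ consist of the elements of $S_\rho$ with those ranks in index order. Take $w_r=O_r(\hat u,X)\,\mathbf 1[r\ge\rho]$. This is predictable, because $S_\rho$ is known before the answer of round $\rho$. Here $\log|\mathcal A|=o(nL)$.

All four conclusions hold with probability at least $1-4n^2e^{-n}\ge1-e^{-n/2}$. The rest of the argument is deterministic, and its error terms are uniform over runs.

Let $\hat u$ be the path that Lemma 3 provides for the output $x$. By (6), (8) and (9), test (a) with $y=x$ has variance $o(n)$. By (8) with $u'=0$, test (b) has variance $O(n)$. Both values are therefore at most $o(n\theta)$, and (7) gives

$$F(x)\le\sum_r\langle G,O_r(\hat u,x)\rangle+o(n\theta). \tag{11}$$

Next we split $x$ according to when its elements enter the lists. Since $\|\hat u_\rho\|\le2\sqrt n$, we have $|S_\rho|\le256B^2n$. Moreover,

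$$\Big(1-\frac1{8B}\Big)^2|x\setminus S_\rho|\le\|x-\hat u_\rho\|^2\le n\,(1-q_\rho+o(1)).$$

Thus $|x\cap S_\rho|\ge n(q_\rho-1/B)$ for large $n$.

For $t\in(0,1]$, let $\rho(t)$ be the first round with $q_\rho\ge t$. Put $\rho_i=\rho(i/B)$ for $i=2,\dots,B$. Then $|x\cap S_{\rho_i}|\ge(i-1)n/B$. We can therefore choose, one after another, disjoint sets $X_i\subseteq x\cap S_{\rho_i}$ of size $\lfloor n/B\rfloor$. The remainder $X_1$ has at most $n/B+B$ elements. Put $\rho_1=R+1$.

Since $O_r$ is linear in its second argument, the sum in (11) equals

$$\sum_{i=1}^B\ \sum_{r<\rho_i}\langle G,O_r(\hat u,X_i)\rangle+\sum_{i=2}^B\ \sum_{r\ge\rho_i}\langle G,O_r(\hat u,X_i)\rangle .$$

Each term of the second group is the value of a test in (d) with variance $O(n)$. It is thus at most $o(n\theta)$.

For the first group, define $f(t)=\sqrt{\xi'(q_{\rho(t)-1})}$ if $\rho(t)\ge2$, and $f(t)=0$ otherwise. This function is nondecreasing and at most $\sqrt m$. Its integral over $(0,1]$ is the sum in (5).

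For $i\ge2$, the $i$th term is the value of a test in (c). By (10), its variance is at most $(n/B)f(i/B)^2+o(n)$. Lemma 1 bounds it by

$$\sqrt{2\Big(\frac nBf(i/B)^2+o(n)\Big)\Big(\frac{nL}B+o(nL)\Big)}=\frac{n\theta}Bf(i/B)+o(n\theta).$$

The term $i=1$ obeys the same bound with $\sqrt m$ in place of $f(i/B)$. Summing, and using the monotonicity of $f$,

$$\frac{F(x)}{n\theta}\le\frac{\sqrt m}B+\frac1B\sum_{i=2}^Bf(i/B)+o(1)\le\int_0^1f(t)\,dt+\frac{2\sqrt m}B+o(1).$$

This proves (5), and with it Theorem 2. □
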